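\documentclass[oribibl]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Succ}{\mathit{succ}}
\newcommand{\Pred}{\mathit{pred}}
\newcommand{\true}{\mathtt{tt}}
\newcommand{\false}{\mathtt{ff}}
\newcommand{\Blk}{\mathcal{B}}
\newcommand{\Logic}{L^{\mathit{rel},\mathit{af}}_{\nu,\mu}}

\title{Regions Suffice: A Short Soundness and Completeness Proof for Repaired Timed Automata Proof Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the Fontana--Cleaveland soundness and completeness theorem for the alternation-free timed mu-calculus $\Logic$ over timed automata, after repairing its proof rules. Read literally, the published theorem is false. We fix the reading of placeholders, correct one side condition and add two rules, and we show by examples that none of these changes can be dropped. The theorem then holds for every automaton, every formula of the logic and every state. The proof uses only clock regions and the Knaster--Tarski theorem. Under a later semantics of the time operators, and a matching reading of the strict-predecessor operator, the same proof works without the two added rules.
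\end{abstract}

\section{Introduction}

A timed automaton \cite{AD} has infinitely many states, so a model checker must reason about sets of them. One way to do so is to search for a proof that a set of states satisfies a formula. Tableau systems of this kind were developed for the untimed mu-calculus \cite{C90,SW} and later for timed versions of it \cite{SS,ZC1,ZC2}.

Fontana and Cleaveland \cite{FC} extended the rules of Zhang and Cleaveland \cite{ZC1,ZC2} to $\Logic$, an alternation-free logic with the relativized time operators of \cite{BCL}. Their Theorem~1 says that a state satisfies a formula exactly when the corresponding sequent has a proof. Their argument treats the new rules one at a time and uses a lemma that eliminates the relativized universal operator. It relies on \cite{ZC1,ZC2} for the other rules and for all reasoning about fixpoints.

The closest later work is by Cleaveland and Keiren \cite{CK}. They develop a theory of support orderings and use it to prove a different timed tableau system, based on \cite{BS}, sound and complete. Their setting is more general, since it allows alternation and arbitrary timed transition systems. Their proofs may end in repeated least-fixpoint sequents, subject to a well-foundedness condition. The system of \cite{FC} forbids such leaves.

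The contribution of this paper is a direct proof for the system of \cite{FC}, including the inherited rules and the fixpoints. That system must first be repaired: as printed, it proves some false sequents and fails to prove some true ones. Section~\ref{s:rules} lists the changes, and Section~\ref{s:needed} shows that each is needed. We place no further restriction on the logic or the automata, and we use no result of \cite{FC,ZC1,ZC2,CK}.

The proof is short for two reasons. First, the sets that a formula defines are unions of regions, so we can use them as placeholders. This settles most rules at once and makes the elimination lemma unnecessary. Second, the fixpoints can be handled one block of equations at a time. For soundness, the antecedents in a proof form a post-fixpoint, and a finite proof cannot loop through a least fixpoint. For completeness, the finiteness of the set of regions bounds both the iteration of a least fixpoint and the unfolding of a greatest one. No ordinals, dependency orderings or translation to predicate equations are needed.

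The ingredients are classical. Regions are due to \cite{AD}; we use the variant with clock differences, and the term \emph{saturated}, as in \cite{CKF}. Fixpoint iteration over unions of regions goes back to \cite{HNSY}, and local model checking over regions to \cite{SS}. Comparing valuations by an increasing bijection of time is a known device; see for instance \cite{BL}.

\section{Background}

\subsection{Timed Automata}

Fix a timed automaton with finitely many locations, clocks and edges, whose locations are labeled with atomic propositions. Each location $l$ has an invariant $I(l)$. An edge $(l,a,g,\lambda,l')$ has an action $a$, a guard $g$ and a set $\lambda$ of clocks to reset. Guards and invariants are conjunctions of integer bounds on clocks. To the clocks of the automaton we add the finitely many \emph{freeze clocks} of the specification.

\begin{definition}[States and moves]
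A \emph{state} is a pair $s=(l,v)$, where $v$ gives each clock a non-negative real value and satisfies $I(l)$. An edge $e=(l,a,g,\lambda,l')$ is viewed as a partial function on states: $e(l,v)=(l',v[\lambda:=0])$ if $v$ satisfies $g$ and the result is a state. A \emph{move} is an edge, or the total function $m_z$ that resets a freeze clock $z$.
\end{definition}

We write $s+\delta$ for the result of adding $\delta$ to every clock. Quantifiers over delays range only over those $\delta$ for which this is a state. These $\delta$ form an interval, because invariants are convex. For sets of states $A$ and $\Gamma$, put
\begin{align*}
\Succ(\Gamma)&=\{s+\delta \mid s\in\Gamma,\ \delta\ge0\},\\
\Succ_A(\Gamma)&=\{s+\delta \mid s\in\Gamma,\ \delta\ge0,\ s+\delta'\notin A\text{ for all }0\le\delta'<\delta\},\\
\Pred(A)&=\{s \mid s+\delta\in A\text{ for some }\delta\ge0\},\\
\Pred_<(A)&=\{s \mid s+\delta\in A\text{ for some }\delta>0\}.
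\end{align*}
The last definition follows the description of $\Pred_<$ in \cite[App.~B]{FC}.

\subsection{The Logic and Modal Equation Systems}

\begin{definition}[Formulas]
Let $\alpha$ range over the \emph{atoms}: propositions, negated propositions, $\true$, $\false$ and clock constraints. Let $X$ range over variables. Formulas are given by
\begin{align*}
\psi::={}&\alpha\mid X\mid\psi\wedge\psi\mid\psi\vee\psi\mid\langle a\rangle\psi\mid[a]\psi\mid z.\psi\\
&\mid\exists\psi\mid\forall\psi\mid\exists_{\psi}(\psi)\mid\forall_{\psi}(\psi).
\end{align*}
\end{definition}

An \emph{environment} $\theta$ assigns a set of states to each variable, and $\sem\psi_\theta$ is the set of states satisfying $\psi$. The operators $\langle a\rangle$ and $[a]$ quantify over the enabled $a$-edges, $z.$ applies $m_z$, and $\exists$ and $\forall$ quantify over delays $\delta\ge0$. The relativized operators have the meaning used in \cite[Sect.~2.2 and App.~B]{FC}:
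\begin{itemize}
\item $s\models\exists_{\psi_1}(\psi_2)$ iff for some $\delta\ge0$, $s+\delta\models\psi_2$ and $s+\delta'\models\psi_1$ for all $0\le\delta'<\delta$.
\item $s\models\forall_{\psi_1}(\psi_2)$ iff for all $\delta\ge0$, $s+\delta\models\psi_2$ or $s+\delta'\models\psi_1$ for some $0\le\delta'<\delta$.
\end{itemize}
We call this the \emph{strict} semantics. The set $\sem\psi_\theta$ is monotone in $\theta$.

\begin{definition}[Alternation-free MES]
A \emph{modal equation system} (MES) gives each of finitely many variables $X$ an equation $X=\psi_X$ and a parity, $\mu$ or $\nu$. Its \emph{blocks} are the strongly connected components of the relation ``$Y$ occurs in $\psi_X$''. They are ordered so that each equation mentions only variables of its own or earlier blocks. The MES is \emph{alternation-free} if each block has a single parity.
\end{definition}

The solution $\theta^*$ of an alternation-free MES is obtained block by block \cite{CS}. With the earlier blocks fixed at their values, a $\mu$-block receives the least solution of its equations and a $\nu$-block the greatest. (By Beki\'c's principle \cite{Bek}, this agrees with the definition by nested fixpoints.) We use the Knaster--Tarski theorem \cite{T}: a monotone map $F$ on a complete lattice has a least and a greatest fixpoint, and every $P$ with $P\le F(P)$ lies below the greatest one.

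\section{The Proof System and Its Correctness}

\subsection{Proof Rules}
\label{s:rules}

A \emph{sequent} has the form $\Gamma\vdash\psi$, where the \emph{antecedent} $\Gamma$ is a set of states with a common location. It is \emph{true under} $\theta$ if $\Gamma\subseteq\sem\psi_\theta$. Figure~\ref{f:rules} gives the rules. The auxiliary sets in them are called \emph{placeholders}.

\begin{figure}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{llll}
\hline
Rule & Conclusion & Premises & Condition\\
\hline
$(\alpha)$ & $\Gamma\vdash\alpha$ & none & $\Gamma\subseteq\sem\alpha$\\
(Var) & $\Gamma\vdash X$ & $\Gamma\vdash\psi_X$ & \\
$(\wedge)$ & $\Gamma\vdash\psi_1\wedge\psi_2$ & $\Gamma\vdash\psi_1$,\quad $\Gamma\vdash\psi_2$ & \\
$(\vee)$ & $\Gamma\vdash\psi_1\vee\psi_2$ & $A\vdash\psi_1$,\quad $B\vdash\psi_2$ & $\Gamma\subseteq A\cup B$\\
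$([a])$ & $\Gamma\vdash[a]\psi$ & $A_e\vdash\psi$ for each $a$-edge $e$ from $l$ & $e(\Gamma)\subseteq A_e$\\
$(\langle a\rangle)$ & $\Gamma\vdash\langle a\rangle\psi$ & $A_e\vdash\psi$ for one $a$-edge $e$ from $l$ & $e(\Gamma)\subseteq A_e$,\\
 & & & $\Gamma\subseteq\mathrm{dom}\,e$\\
$(z)$ & $\Gamma\vdash z.\psi$ & $A_{m_z}\vdash\psi$ & $m_z(\Gamma)\subseteq A_{m_z}$\\
$(\forall)$ & $\Gamma\vdash\forall\psi$ & $A\vdash\psi$ & $\Succ(\Gamma)\subseteq A$\\
$(\exists)$ & $\Gamma\vdash\exists\psi$ & $A\vdash\psi$ & $\Gamma\subseteq\Pred(A)$\\
$(\exists_r)$ & $\Gamma\vdash\exists_{\psi_1}(\psi_2)$ & $\Succ(\Delta)\cap\Pred_<(\phi)\vdash\psi_1$, & $\Gamma\subseteq\Delta\cap\Pred(\phi)$\\
 & & $\Succ(\Delta)\cap\phi\vdash\psi_2$ & \\
$(\forall_{\mathit{elim}})$ & $\Gamma\vdash\forall_{\psi_1}(\psi_2)$ & $\Gamma\vdash(\forall\psi_2)\vee\exists_{\psi_2}(\psi_1\wedge\psi_2)$ & \\
\hline
$(\exists_0)$ & $\Gamma\vdash\exists_{\psi_1}(\psi_2)$ & $\Gamma\vdash\psi_2$ & \\
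$(\forall_r)$ & $\Gamma\vdash\forall_{\psi_1}(\psi_2)$ & $A\vdash\psi_1$,\quad $B\vdash\psi_2$ & $\Succ_A(\Gamma)\subseteq B$\\
\hline
\end{tabular}
\caption{Proof rules; the last two are added. The sets $\Gamma,A,B,\Delta,\phi$ lie at one location $l$. For a move $m$, the set $A_m$ lies at the target of $m$, and the clocks that $m$ resets are $0$ in it.}
\label{f:rules}
\end{figure}

\begin{definition}[Proof]
A \emph{preproof} is a finite tree of sequents in which each node is of one of two kinds.
\begin{itemize}
\item It is the conclusion of a rule. Each premise $A\vdash\chi$ of the rule is represented by children $A_1\vdash\chi,\dots,A_k\vdash\chi$ with $A=A_1\cup\dots\cup A_k$ and $k\ge0$.
\item It is a \emph{repeat leaf}: a sequent $\Gamma\vdash X$, with $X$ of parity $\nu$, that also labels a proper ancestor.
\end{itemize}
A \emph{proof} is a preproof that obeys the stopping rule of \cite{FC}: every node $\Gamma\vdash X$ that repeats a proper ancestor is a repeat leaf.
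\end{definition}

This is the system of \cite{FC} with five changes. The first two fix the reading of placeholders, and the other three alter the rules.
\begin{enumerate}
\item An antecedent, written $(l,cc),\phi$ in \cite{FC}, is identified with the set $(l,cc\wedge\phi)$. There the two are declared equivalent but are stored differently.
\item A premise whose antecedent is a union may be proved piece by piece. The case $k=0$ is the rule (Empty) of \cite{FC}.
\item Rule $(\langle a\rangle)$ requires the edge to be enabled throughout $\Gamma$. The printed rule asks only that it be enabled somewhere in $\Gamma$.
\item Rule $(\exists_0)$ is added.
\item Rule $(\forall_r)$ is added.
\end{enumerate}

The remaining differences are notational. Invariants are built into the states, freezing is treated as a reset, all atoms share one axiom, and premises that only compare constraints are written as conditions. Rules $(\vee)$, $(\forall)$ and $(\exists)$ are the rules $\vee_{s2}$, $\forall_{t2}$ and $\exists_{t2}$ of \cite{FC} with $cc=\true$. The rules for moves incorporate the reset rule $[\,]_p$, again with $cc=\true$. Rule $(\exists_r)$ is $\exists_{r2}$ with $\Delta=(l,cc)$, and $(\forall_{\mathit{elim}})$ is the rewriting step of \cite[Lemma~1]{FC}. The instances with other $cc$, and the variants without a placeholder in the conclusion, such as $\vee_s$ and $\exists_{r1}$, are special cases of our rules.

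\subsection{Soundness and Completeness}

We now state the results; Appendix~\ref{a:proofs} proves them. Fix a state $s_0$, a formula $\psi_0$ and an alternation-free MES defining its variables. Let the integer $K\ge0$ bound all constants in the automaton, $\psi_0$ and the MES. We consider only formulas whose constants respect this bound.

Write $s\sim s'$ if $s$ and $s'$ have the same location and agree on all comparisons $x\bowtie c$ and $x-y\bowtie c$, where $x,y$ are clocks, ${\bowtie}\in\{<,=,>\}$, and $c$ is an integer with $|c|\le K$. The class $[s]$ is the \emph{region} of $s$. There are finitely many regions, and each is convex. A set is \emph{saturated} if it is a union of regions, and an environment is saturated if all its values are.

\begin{lemma}[Regions]\label{l:reg}
Let $s\sim s'$.
\begin{enumerate}
\item[(a)] Each move is defined on both of $s,s'$ or on neither, and its results are equivalent.
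\item[(b)] There is an increasing bijection $h:\mathbb R\to\mathbb R$ with $h(0)=0$ such that $s+\delta$ is a state iff $s'+h(\delta)$ is, and then $s+\delta\sim s'+h(\delta)$.
\end{enumerate}
Consequently, $\Succ$, $\Pred$ and $\Pred_<$ preserve saturation, $\sem\psi_\theta$ is saturated whenever $\theta$ is, and $\theta^*$ is saturated.
\end{lemma}

A \emph{cell} is a region or the set $\{s_0\}$. A \emph{cell sequent} is a sequent whose antecedent is a cell. A \emph{derivation} is like a preproof, except that it may have unproved \emph{open} leaves.

\begin{lemma}[Rules without unfolding]\label{l:loc}
\begin{enumerate}
\item[(a)] For every $\theta$, every rule other than \textup{(Var)} preserves truth under $\theta$.
\item[(b)] Let $\theta$ be saturated. A cell sequent $\Gamma\vdash\psi$ that is true under $\theta$ has a derivation without \textup{(Var)} in which all nodes are cell sequents true under $\theta$, all placeholders are saturated, and all open leaves have the form $\Gamma'\vdash Y$ with $Y$ a variable of $\psi$.
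\end{enumerate}
\end{lemma}

\begin{theorem}[Soundness and Completeness]\label{t:main}
For every timed automaton, alternation-free MES, formula $\psi_0$ and state $s_0$, under the strict semantics,
\[
s_0\in\sem{\psi_0}_{\theta^*}\quad\text{iff}\quad\{s_0\}\vdash\psi_0\text{ has a proof by the rules of Figure~\ref{f:rules}.}
\]
The proof can be chosen with cells as antecedents and saturated sets as placeholders.
\end{theorem}

Thus allowing arbitrary sets in sequents only strengthens soundness. Completeness needs just $\{s_0\}$, which is $(l,cc_\nu)$ in \cite{FC}, and finite unions of clock zones.

\subsection{The Inclusive Semantics}

Cleaveland, Keiren and Fontana \cite{CKF} later defined the relativized operators differently. Their $\exists_{\psi_1}(\psi_2)$ is the strict $\exists_{\psi_1\vee\psi_2}(\psi_2)$, and dually their $\forall_{\psi_1}(\psi_2)$ is the strict $\forall_{\psi_1\wedge\psi_2}(\psi_2)$. We call this the \emph{inclusive} semantics. It needs no added rule.

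\begin{theorem}\label{t:inc}
Theorem~\ref{t:main} holds under the inclusive semantics if $(\exists_0)$ and $(\forall_r)$ are removed and $\Pred_<(\phi)$ is read as $\Pred(\phi)\setminus\phi$.
\end{theorem}

\section{Why the Changes Are Needed}
\label{s:needed}

Each example below undoes one of the five changes, keeps the other four, and refutes Theorem~\ref{t:main} for the resulting system. The automata have one location, with invariant $\true$, and all clocks are $0$ in $s_0$. When there is a single clock $x$, we identify a state with the value of $x$.

\begin{example}[Antecedents as sets]
Take clocks $x,y$ and an $a$-loop with guard $x=1$ that resets $x$. The variable $X\overset{\nu}{=}\forall([a]X)$ holds everywhere. Suppose that $cc$ is kept apart from the placeholder and changes only as the printed rules prescribe. After $k$ rounds, $cc$ is $x=0\wedge y=k$. The branch that follows the run from $s_0$ therefore never repeats and never ends.
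\end{example}

\begin{example}[Splitting unions]
Let $\chi=\exists_{x\le1\,\vee\,x\ge2}(x=1\vee x\ge3)$. The formula $\forall((1<x<2)\vee\chi)$ holds at $0$. Without splitting, a proof has a node $\Gamma\vdash\chi$ with $0,2\in\Gamma$. Rule $(\exists_0)$ fails at $0$. Rule $(\exists_r)$ puts $3/2$ in $\Succ(\Delta)\cap\Pred_<(\phi)$, so its first premise is false.
\end{example}

\begin{example}[The diamond rule]
Take a single $a$-loop with guard $x\le1$. The formula $\forall(\langle a\rangle\true)$ is false at $0$. The printed rules prove it, because the guard is satisfiable in $\Succ(\{0\})$.
\end{example}

\begin{example}[Zero delays]
The formula $\forall(\exists_{\false}(\true))$ holds at $0$. A proof covers $[0,\infty)$ by finitely many antecedents, so it has a node $\Gamma\vdash\exists_{\false}(\true)$ with two points $u<u'$ in $\Gamma$. Rule $(\exists_r)$ puts $u$ in $\Succ(\Delta)\cap\Pred_<(\phi)$, so its first premise is false. Hence $(\exists_0)$ is needed. Reading $\Pred_<(\phi)$ as $\Pred(\phi)\setminus\phi$ is no remedy under the strict semantics: with $\phi=(x>1)$ it proves $\exists_{x\le1}(x>1)$, which is false at $0$.
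\end{example}

\begin{example}[Release]
The formula $\forall_{x>1}(x\le1)$ holds at $0$, since every delay greater than $1$ is preceded by another such delay. However, $\forall(x\le1)$ and $\exists_{x\le1}(x>1\wedge x\le1)$ are both false at $0$. So Lemma~1 of \cite{FC} fails under the strict semantics, and $(\forall_{\mathit{elim}})$ alone is incomplete. Roohi and Viswanathan \cite{RV} found the same boundary effect for the release operator of metric temporal logic.
\end{example}

\section{Conclusion}

With the changes of Section~\ref{s:rules}, the proof rules for $\Logic$ are sound and complete, and proofs over regions suffice. The fixpoint argument sees the operators only through Lemmas~\ref{l:reg} and~\ref{l:loc}, so a further monotone operator can be accommodated by checking those two lemmas. Our examples concern the printed rules; we make no claim about the tool described in \cite{FC}.

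\appendix
\section{Proofs of Results}
\label{a:proofs}

\begin{proof}[of Lemma~\ref{l:reg}]
(a) Guards and invariants are decided by the comparisons that define $\sim$. Substituting $0$ for some clocks turns each comparison into another one, or into a truth value.

(b) Let $v$ and $v'$ be the valuations of $s$ and $s'$. The numbers $0$ and $c-v(x)$, for clocks $x$ and integers $0\le c\le K$, are ordered in the same way as the corresponding numbers for $v'$. Choose a piecewise linear increasing bijection $h$ that sends the former to the latter. Then $v(x)+\delta\bowtie c$ iff $v'(x)+h(\delta)\bowtie c$, and delays do not change clock differences.

The definitions of the time operators and of $\Succ$, $\Pred$ and $\Pred_<$ use only the order of the delays and the delay $0$ (for $\Succ$, use negative delays). So they preserve saturation by (b), and the operators for moves do so by (a). By induction on $\psi$, the set $\sem\psi_\theta$ is saturated if $\theta$ is. Finally, solve the blocks in order, iterating the equations of a $\mu$-block from the empty set and those of a $\nu$-block from the set of all states. The iterates are monotone and saturated, so they reach the required fixpoint in finitely many steps. \qed
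\end{proof}

\begin{proof}[of Lemma~\ref{l:loc}]
\textbf{Soundness (a):} For every rule except $(\exists_r)$ and $(\forall_{\mathit{elim}})$, this is immediate from the meaning of the operator. For $(\exists_r)$, let $s\in\Gamma$ and choose $\delta\ge0$ with $s+\delta\in\phi$. Since $s\in\Delta$, the second premise gives $\psi_2$ at $s+\delta$, and the first gives $\psi_1$ at every earlier delay. For $(\forall_{\mathit{elim}})$, either all delays satisfy $\psi_2$, or $\psi_2$ holds up to and including a delay that satisfies $\psi_1$. That delay releases all later ones.

\textbf{Completeness (b):} We use induction on $\psi$. A variable is an open leaf and an atom is an axiom. Otherwise it suffices to find a rule instance with saturated placeholders whose premises are true and concern subformulas of $\psi$, each antecedent being $\Gamma$ or saturated. We then split the saturated antecedents into regions and apply the induction hypothesis. Fix $s\in\Gamma$, so that $\Gamma\subseteq[s]$.

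For $(\wedge)$ there is nothing to choose. For $(\vee)$, $(\forall)$, $(\exists)$ and $(\forall_r)$, let each placeholder be the set of all states at $l$ that satisfy the formula of its premise. It is saturated by Lemma~\ref{l:reg}, and the condition of the rule just says that $\Gamma\subseteq\sem\psi_\theta$.

For $([a])$, $(\langle a\rangle)$ and $(z)$, take $A_m=[m(s)]$, or $A_m=\emptyset$ if $m(s)$ is undefined. For $(\langle a\rangle)$, use an edge that witnesses the formula at $s$. The conditions hold by Lemma~\ref{l:reg}(a), and the premises are true by saturation.

It remains to treat $\psi=\exists_{\psi_1}(\psi_2)$. Let $\delta$ be a witness at $s$. If $\delta=0$, then $\psi_2$ holds on $[s]$ and we use $(\exists_0)$. If $\delta>0$, use $(\exists_r)$ with $\Delta=[s]$ and $\phi=[s+\delta]$. By saturation, the condition holds and the second premise is true.

The antecedent of the first premise is saturated, and by Lemma~\ref{l:reg}(b) each of its regions contains a state $s+\varepsilon$ with $\varepsilon\ge0$. So it suffices to show that such a state satisfies $\psi_1$. This is clear if $\varepsilon<\delta$. Otherwise $\delta\le\varepsilon<\varepsilon'$ for some $\varepsilon'$ with $s+\varepsilon'\sim s+\delta$. Then no clock takes a value in $\{0,\dots,K\}$ at any delay in $[\delta,\varepsilon']$. The same holds on $[\delta-\eta,\varepsilon']$ for some $0<\eta\le\delta$. Hence $s+\varepsilon$ is equivalent to $s+(\delta-\eta)$, which satisfies $\psi_1$. \qed
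\end{proof}

\begin{proof}[of Theorem~\ref{t:main}]
\textbf{Soundness:} Take a preproof of $\{s_0\}\vdash\psi_0$. Let $P(X)$ be the union of all $\Gamma$ such that $\Gamma\vdash X$ labels a node. These nodes are true under $P$ by definition. By Lemma~\ref{l:loc}(a) and induction on height, all nodes are true under $P$. Each sequent $\Gamma\vdash X$ in the tree is the conclusion of (Var) at some node, so
\begin{equation}\label{e:post}
P(X)\subseteq\sem{\psi_X}_P\quad\text{for every }X.
\end{equation}
By monotonicity it suffices to show that $P(X)\subseteq\theta^*(X)$ for all $X$. Let $\Blk$ be a block, and assume this for the earlier blocks.

\emph{Case 1: $\Blk$ has parity $\nu$.} By monotonicity, \eqref{e:post} remains true for $X\in\Blk$ when the earlier variables are given their values in $\theta^*$. So $P\subseteq\theta^*$ on $\Blk$ by Knaster--Tarski.

\emph{Case 2: $\Blk$ has parity $\mu$.} Consider the nodes whose variables all lie in $\Blk$ or earlier blocks. Their children are again such nodes. The repeat leaves among them have parity $\nu$, so they belong to earlier blocks and are true under $\theta^*$. Every rule, including (Var), preserves truth under $\theta^*$. By induction on height, all these nodes are true under $\theta^*$, and so $P\subseteq\theta^*$ on $\Blk$.

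\medskip
\textbf{Completeness:} We use only cell sequents and saturated placeholders. We claim that every cell sequent $\Gamma\vdash X$ that is true under $\theta^*$ has a preproof. Let $X$ lie in the block $\Blk$, and assume the claim for the earlier blocks.

\emph{Case 1: $\Blk$ has parity $\nu$.} Start with $\Gamma\vdash X$ as an open leaf. While some open leaf has its variable in $\Blk$ and repeats no proper ancestor, apply (Var) to it, followed by Lemma~\ref{l:loc}(b) for $\theta^*$. There are finitely many pairs of a cell and a variable, so the number of steps on a branch is bounded, and the process stops. Each remaining open leaf is a repeat leaf, or is a true sequent for an earlier block and so has a preproof.

\emph{Case 2: $\Blk$ has parity $\mu$.} Let $\theta_k$ agree with $\theta^*$ outside $\Blk$, and for $Y\in\Blk$ put $\theta_0(Y)=\emptyset$ and $\theta_{k+1}(Y)=\sem{\psi_Y}_{\theta_k}$. These environments are saturated, and $\theta_k=\theta^*$ for large $k$. We show by induction on $k$ that every cell sequent $\Gamma'\vdash Y$ with $Y\in\Blk$ that is true under $\theta_k$ has a preproof. For $k=0$ there is no such sequent. For $k+1$, apply (Var) and then Lemma~\ref{l:loc}(b) for $\theta_k$. Each open leaf has a preproof by one of the two induction hypotheses.

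This proves the claim. If $s_0\in\sem{\psi_0}_{\theta^*}$, then Lemma~\ref{l:loc}(b) and the claim give a preproof of $\{s_0\}\vdash\psi_0$.

A smallest such preproof obeys the stopping rule. Indeed, suppose that a node $n$ labeled $\Gamma\vdash X$ repeats a proper ancestor $n'$ and is not a repeat leaf. If $X$ has parity $\nu$, delete the descendants of $n$. If $X$ has parity $\mu$, note that unfolding never leads to a later block. So all variable nodes from $n'$ to $n$ lie in the block of $X$, and no repeat leaf refers to them. We may therefore replace the subtree at $n'$ by the subtree at $n$. In both cases we obtain a smaller preproof. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{t:inc}]
Lemma~\ref{l:reg} is unaffected, because the inclusive operators are strict ones composed with $\vee$ and $\wedge$. We recheck the relativized cases of Lemma~\ref{l:loc}; the proof of Theorem~\ref{t:main} then applies unchanged.

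\textbf{Soundness:} In $(\exists_r)$, a delay before the witness leads into $\phi$, where $\psi_2$ holds, or into $\Pred(\phi)\setminus\phi$, where $\psi_1$ holds. The argument for $(\forall_{\mathit{elim}})$ stands, since the releasing delay satisfies $\psi_1\wedge\psi_2$.

\textbf{Completeness:} Use induction on nesting depth, counting a relativized $\forall$ as four levels, so that the premise of $(\forall_{\mathit{elim}})$ is shallower than its conclusion. The regions cut the delays from any $s\in\Gamma$ into finitely many intervals.

For $\exists_{\psi_1}(\psi_2)$, take $\Delta=[s]$, and let $\phi$ be the first of these regions that satisfies $\psi_2$. A state $s+\varepsilon$ in $\Pred(\phi)\setminus\phi$, with $\varepsilon\ge0$, comes before $\phi$. It therefore violates $\psi_2$ and precedes every witness, so it satisfies $\psi_1$. As before, this suffices.

For $\forall_{\psi_1}(\psi_2)$, we check the premise of $(\forall_{\mathit{elim}})$ at each $s\in\Gamma$. If some delay violates $\psi_2$, take such a delay $\delta$ in the first possible region. Some $\delta'<\delta$ satisfies $\psi_1\wedge\psi_2$. It lies in an earlier region, so $\psi_2$ holds throughout $[0,\delta']$. Thus $s\models\exists_{\psi_2}(\psi_1\wedge\psi_2)$. \qed
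\end{proof}

\end{document}
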